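\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{assumption}{\textbf{Assumption}}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Arg}{Arg}

\begin{document}
\title{Identifying the Shape of a Loss Distribution from the Level Transition Between $L_p$- and $L_q$-quantiles for $1<q\le 2\le p\le 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For orders $q<p$, the Tail Risk Equivalent Level Transition (TRELT) of \citet{Zhong2024} gives the level at which an $L_p$-quantile requires the same capital as a given $L_q$-quantile. It is free of location and scale, and it has been proposed as a description of the shape of a loss distribution. In this paper, we ask whether this description is complete. We prove that, when $1<q\le2\le p\le3$, the transition over all levels determines every non-degenerate distribution with a finite moment of order $p-1$, up to location and scale. No density, support condition or regular variation is required. For these orders it follows that the Student-$t$ law with $p+q-1$ degrees of freedom is, up to location and scale, the only such distribution whose $L_p$- and $L_q$-quantiles coincide. Some restriction on the orders is unavoidable, since identification fails for $(p,q)=(4,3)$. In addition, we show for all $1<q<p$ that the transition is monotone in the convex transform order.
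\end{abstract}

\section{Introduction}

When one risk measure replaces another, the risk level must be adjusted if the capital requirement is to stay the same. The adjustment depends on the loss distribution, but not on its location or scale, so it also serves as a summary of shape. How much of the shape does it retain? The answer decides whether a model can be specified by its level adjustments, and whether models of different shapes can always be distinguished by them.

For Value-at-Risk and Expected Shortfall, the adjustment is the PELVE of \citet{Li2023}. \citet{Assa2024} studied the corresponding inverse problem. They found laws outside the generalized Pareto family with a constant PELVE, so that such a curve does not determine the shape. \citet{Zhong2024} carried the idea of PELVE over to a pair of $L_p$-quantiles and called it the Tail Risk Equivalent Level Transition (TRELT). They obtained its limit under regular variation, used it to estimate extreme $L_p$-quantiles, and interpreted it as a description of shape. This paper studies the inverse problem for TRELT.

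We first recall the definitions. Let $p>1$ and $\E|X|^{p-1}<\infty$. The $L_p$-quantile $\theta_p(\tau)$ of $X$ at level $\tau\in(0,1)$, introduced by \citet{Chen1996}, is the unique solution $x$ of
\begin{equation}\label{eq:lp}
\tau\,\E[(X-x)_+^{p-1}]=(1-\tau)\,\E[(X-x)_-^{p-1}],
\end{equation}
where $u_\pm=\max\{\pm u,0\}$. The order $p=2$ gives the expectile of \citet{Newey1987}, and $\theta_1$ denotes the ordinary quantile. We refer to \citet{Daouia2019} for the use of $L_p$-quantiles as risk measures. For $q<p$, the coefficient of TRELT is the multiplier $\Pi_{p,q}(\varepsilon)$ in
\begin{equation}\label{eq:trelt}
\theta_p\big(1-\Pi_{p,q}(\varepsilon)\,\varepsilon\big)=\theta_q(1-\varepsilon).
\end{equation}

The inverse problem is classical for $(p,q)=(2,1)$, where it reduces to an ordinary differential equation. \citet{Koenker1993} showed that expectiles and quantiles agree at all levels only for the Student-$t$ law with two degrees of freedom, up to location and scale. \citet{Zou2014} described the laws with a prescribed monotone relation between the two levels. For integer orders, \citet{Bernardi2017} (for $q=1$) and \citet{Bignozzi2022} showed that the Student-$t$ law with $p+q-1$ degrees of freedom satisfies $\theta_p=\theta_q$. Their theorems do not assert uniqueness.

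Two difficulties arise for the orders that are new in TRELT. First, for $q>1$ neither risk measure commutes with increasing transformations, so the map that matches the $L_q$-quantiles of two laws need not send one law to the other. Second, for non-integer orders, \eqref{eq:trelt} is a nonlinear relation between fractional integrals of the unknown law, taken from both ends of the line.

Our main contribution is an identification theorem for orders on opposite sides of the expectile. If $1<q\le2\le p\le3$ and $q<p$, then the function $\Pi_{p,q}$ on $(0,1)$ determines a non-degenerate law with a finite moment of order $p-1$, up to location and scale. The laws may be discrete, singular, bounded or heavy-tailed, and they need not be close to any reference model. The range contains all five pairs with $q>1$ in the simulations and data analysis of \citet{Zhong2024}. As a consequence, we obtain the analogue of Koenker's characterization throughout this range. We do not classify the remaining pairs of orders, although we give one for which identification fails. A second and simpler contribution is a comparison theorem, valid for all $1<q<p$, which orders the transitions of two laws when one is a convex transform of the other.

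The proof uses the complex moment $\E[(z-X)^{c}]$. Such moments were used to characterize distributions by \citet{Okamura2023}. Recovering one from its boundary argument is the idea behind the Markov--Krein identity, which concerns negative exponents \citep{Cifarelli1990}. We combine this idea with a Wiener--Hopf type factorization and a touching argument in the spirit of the sliding method \citep{Berestycki1991}. The new ingredient is an inequality at the touching point whose direction reverses when the order crosses $2$.

The paper proceeds as follows. Section \ref{sec2} defines the transition at all levels and gives two examples. Section \ref{sec3} states the identification theorem and its consequences, Section \ref{sec4} gives the comparison theorem, and Section \ref{sec5} concludes. Auxiliary results are proved in Appendix \ref{appA}, and the main results in Appendix \ref{appB}.

\section{The Transition Curve Between $L_p$-quantiles}\label{sec2}

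Let $1<q<p$, and write $a=p-1$ and $b=q-1$ throughout. We impose only the following condition on the loss.

\begin{assumption}\label{ass:law}
$X$ is not almost surely constant, and $\E|X|^{p-1}<\infty$.
\end{assumption}

Let $-\infty\le x_*<x^*\le\infty$ be the endpoints of the support of $X$, and put $I_X=(x_*,x^*)$. For $0<c\le a$, define
\[
L_c(x)=\E[(X-x)_-^c],\qquad U_c(x)=\E[(X-x)_+^c],\qquad G_c=\frac{L_c}{L_c+U_c}.
\]
A superscript indicates the random variable when needed. The functions $L_c$ and $U_c$ are continuous, and on $I_X$ they are strictly increasing and strictly decreasing, respectively. Hence $G_c$ is an increasing homeomorphism from $I_X$ onto $(0,1)$. By \eqref{eq:lp}, $\theta_p=G_a^{-1}$ and $\theta_q=G_b^{-1}$, as observed by \citet{Jones1994}. This gives the next statement at once.

\begin{proposition}[Transition at all levels]\label{pro:curve}
Suppose $X$ satisfies Assumption \ref{ass:law}. For every $\tau\in(0,1)$, there is a unique $T_X(\tau)\in(0,1)$ such that $\theta_p(T_X(\tau))=\theta_q(\tau)$. The map $T_X=G_a\circ G_b^{-1}$ is an increasing homeomorphism of $(0,1)$. Moreover, $T_{\lambda X+\mu}=T_X$ for $\lambda>0$ and $\mu\in\R$, and $T_{-X}(\tau)=1-T_X(1-\tau)$.
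\end{proposition}

We call $T_X$ the \emph{transition curve}. The unique solution of \eqref{eq:trelt} is
\[
\Pi_{p,q}(\varepsilon)=\frac{1-T_X(1-\varepsilon)}{\varepsilon},\qquad \varepsilon\in(0,1).
\]
\citet{Zhong2024} consider this coefficient on a tail region where it is at least one. We allow smaller values and use all levels, since the tail region alone cannot identify a law. For instance, if $(p,q)=(3,2)$, two laws with the same mean, variance and upper tail have the same curve near $\tau=1$.

The first example extends the identity of \citet{Bignozzi2022} to real orders.

\begin{example}[Student-$t$]\label{ex:student}
Let $X$ have density $C(1+x^2)^{-(\nu+1)/2}$ with $\nu=p+q-1=a+b+1$. For $x=\cot\vartheta$ with $\vartheta\in(0,\pi)$, the substitution $X=\cot t$ gives
\[
U_a(x)=\frac{C}{\sin^a\vartheta}\int_0^\vartheta\sin^a(\vartheta-t)\sin^bt\,dt,
\]
and $U_b$ is obtained by exchanging $a$ and $b$. The integral is symmetric in $(a,b)$, so $U_a/U_b=(1+x^2)^{(a-b)/2}$. The law is symmetric, so $L_a/L_b$ equals the same function. Thus $G_a=G_b$, that is, $\theta_p=\theta_q$ and $T_X(\tau)=\tau$.
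\end{example}

The second example shows that the whole curve may still fail to identify the shape.

\begin{example}[Failure for $p=4$, $q=3$]\label{ex:fail}
Let $X$ have mass $1/3$ at each of $\pm1$ and density $1/6$ on $(-1,1)$. The cubic $Q(x)=\E[(x-X)^3]=L_3^X(x)-U_3^X(x)$ has a positive derivative. For $\epsilon>0$, put $k(x)=Q^{-1}(Q(x)+\epsilon)$ and $\Lambda=L_3^X\circ k$. Then $\Lambda$ is $C^2$, vanishes to the left of $k^{-1}(-1)$, and equals $Q+\epsilon$ to the right of $k^{-1}(1)$. Between these points, $\Lambda'''/6$ is close to $(x+3)/6$ in the $C^1$ norm when $\epsilon$ is small. Hence $\Lambda'''/6$ defines the distribution function of a bounded variable $Y$, with $L_3^Y=L_3^X\circ k$ and $\E[(x-Y)^3]=Q(x)+\epsilon$.

Subtracting these identities gives $U_3^Y=U_3^X\circ k$. Differentiation gives $L_2^Y=k'\cdot(L_2^X\circ k)$ and $U_2^Y=k'\cdot(U_2^X\circ k)$. Thus $G_c^Y=G_c^X\circ k$ for $c=2,3$, and $T_Y=T_X$. Yet $X$ is symmetric, while $\E Y=0$ and $\E Y^3=-\epsilon$.
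\end{example}

\section{Identification of the Distribution via TRELT}\label{sec3}

We now restrict the two orders.

\begin{assumption}\label{ass:orders}
$1<q\le2\le p\le3$ and $q<p$.
\end{assumption}

\begin{theorem}[Identification]\label{th:main}
Suppose $p,q$ satisfy Assumption \ref{ass:orders}, and both $X$ and $Y$ satisfy Assumption \ref{ass:law}. Then $T_X=T_Y$ on $(0,1)$ if and only if
\[
Y\overset{d}{=}\lambda X+\mu\quad\text{for some }\lambda>0\text{ and }\mu\in\R.
\]
\end{theorem}

Note that Theorem \ref{th:main} applies to every non-degenerate loss with finite variance. Together with Example \ref{ex:student}, it immediately gives the following characterization.

\begin{corollary}[Characterization of the Student-$t$ law]\label{cor:student}
Suppose Assumptions \ref{ass:law} and \ref{ass:orders} hold. Then $\theta_p(\tau)=\theta_q(\tau)$ for all $\tau\in(0,1)$ if and only if $X$ has, up to location and scale, the Student-$t$ distribution with $p+q-1$ degrees of freedom.
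\end{corollary}

The theorem also has a statistical consequence. Let $\widehat T_{X,n}$ be the transition curve of the empirical law of $n$ independent copies of $X$. Almost surely, it is defined for all large $n$. The quantity $(1-\widehat T_{X,n}(1-\varepsilon))/\varepsilon$ is the empirical estimator $\widetilde\Pi_{p,q}(\varepsilon)$ of \citet{Zhong2024}.

\begin{corollary}\label{cor:emp}
Under the conditions of Theorem \ref{th:main}, $d(X,Y)=\sup_\tau|T_X(\tau)-T_Y(\tau)|$ is a metric on location-scale classes, and
\[
\sup_{\tau\in(0,1)}\big|\widehat T_{X,n}(\tau)-\widehat T_{Y,n}(\tau)\big|\longrightarrow d(X,Y)\quad\text{almost surely as }n\to\infty.
\]
\end{corollary}

Thus, for these orders, the empirical transition eventually detects every difference in shape, and no location or scale parameter has to be estimated.

We close this section with the idea of the proof when $p>2$. The function $\E[(z-X)^{p-1}]$ has exactly one zero in the upper half-plane. We standardize both laws so that this zero is $i$, and compare $\arctan\theta_q^X$ with $\arctan\theta_q^Y$. Suppose their difference has a nonzero extremum at an interior level. After recentring there, we obtain a number $\delta>0$ and the strictly increasing function
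\[
J(c)=\E[(1-\delta Y)^c;\,Y<0]\;\E[(1+\delta X)^c;\,X>0].
\]
If there are no atoms at the origin, Lemma \ref{lem:contact} shows that
\[
J(q-1)\ \ge\ \PP(X<0)\,\PP(Y>0)\ \ge\ J(p-1),
\]
which is impossible. The first inequality uses $q\le2$, and the second uses $2<p\le3$ and the common zero. The full proof also treats atoms, the endpoints of the support and the case $p=2$.

\section{Comparison of Transition Curves}\label{sec4}

The next result shows that TRELT respects the convex transform order of \citet{vanZwet1964}. \citet{Li2023} proved the analogous property of PELVE. Assumption \ref{ass:orders} is not needed here.

\begin{theorem}[Comparison]\label{th:convex}
Let $1<q<p$. Suppose $X$ and $Y=g(X)$ satisfy Assumption \ref{ass:law}, where $g$ is continuous, strictly increasing and convex on an interval containing the values of $X$. Then $T_Y(\tau)\le T_X(\tau)$ for all $\tau\in(0,1)$. The inequality is strict at every level, unless $Y$ is almost surely an affine function of $X$.
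\end{theorem}

In other words, a convex transformation increases the coefficient $\Pi_{p,q}$. Taking the Student-$t$ law as a benchmark, we can then order $\theta_p$ and $\theta_q$ at all levels.

\begin{example}[Pareto]
Let $\PP(Y>y)=y^{-1/\gamma}$ for $y>1$, where $p-1<1/\gamma\le\nu=p+q-1$. Let $X$ be as in Example \ref{ex:student}, with survival function $\overline F$. At $x=\cot\vartheta$, the derivative of $\overline F^{-1/\nu}$ is a positive constant times
\[
\left(\frac{\int_0^\vartheta\cos t\,\sin^{\nu-1}t\,dt}{\int_0^\vartheta\sin^{\nu-1}t\,dt}\right)^{1+1/\nu}.
\]
This decreases in $\vartheta$, so $\overline F^{-1/\nu}$ is convex. Since $\nu\gamma\ge1$, so is $\overline F^{-\gamma}$. As $Y\overset{d}{=}\overline F(X)^{-\gamma}$, Theorem \ref{th:convex} gives $T_Y(\tau)<\tau$, that is, $\theta_p^Y(\tau)>\theta_q^Y(\tau)$ for every $\tau\in(0,1)$. \citet{Zhong2024} observed this ordering numerically. It holds even when $1/\gamma=p+q-1$, where the ratio of the two risk measures tends to one as $\tau\uparrow1$.
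\end{example}

\section{Conclusion}\label{sec5}

For distinct orders with $1<q\le2\le p\le3$, the transition curve is a complete description of shape among non-degenerate laws with a finite moment of order $p-1$, and the identity curve singles out a Student-$t$ law. We have not shown that this range is maximal. Example \ref{ex:fail} excludes a theorem for all orders, but our proof leaves the cases $p<2$ and $q\le2$, $p>3$ undecided. Nor does it describe which curves occur. These questions, together with rates for recovering a law from an estimated curve, are left for further study.

\appendix

\section{Auxiliary results}\label{appA}

Assumption \ref{ass:orders} is in force in this appendix. Let $\HH$ be the open upper half-plane and $\overline\HH=\HH\cup\R$. Powers are principal values when the variable $z$ or $w$ lies in $\HH$, and they are extended to $\overline\HH$ by continuity. Limits at infinity are uniform in $\overline\HH$ unless stated otherwise.

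For $c\in\{a,b\}$, put $\Phi_c(z)=\E[(z-X)^c]$. By dominated convergence, $\Phi_c$ is holomorphic in $\HH$ and continuous on $\overline\HH$, and $z^{-c}\Phi_c(z)\to1$ at infinity.

\begin{lemma}\label{lem:zero}
Suppose $X$ satisfies Assumption \ref{ass:law}. If $0<c<1$, then $\Phi_c$ has no zero in $\overline\HH$. If $1<c\le2$, then it has exactly one zero $\zeta_c(X)$ in $\overline\HH$, which is simple and not real.
\end{lemma}

\begin{proof}
For $c=2$, the zero is $\E X+i\sqrt{\operatorname{Var}X}$. Otherwise, $\Phi_c=L_c+e^{i\pi c}U_c$ on $\R$. These values are nonzero and lie in the convex cone generated by $1$ and $e^{i\pi c}$. As $x$ runs from $-\infty$ to $\infty$, their direction moves from $e^{i\pi c}$ to $1$. The argument therefore changes by $-\pi c$ if $c<1$, and by $(2-c)\pi$ if $c>1$. A large semicircle contributes $\pi c+o(1)$, and the argument principle gives the result.
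\end{proof}

We also set $\zeta_1(X)=\E X$. For $1\le c\le2$ and $\lambda>0$, we have $\zeta_c(\lambda X+\mu)=\lambda\zeta_c(X)+\mu$ and $\zeta_c(-X)=-\overline{\zeta_c(X)}$.

In the rest of this appendix, $X$ and $Y$ satisfy Assumption \ref{ass:law} and $T_X=T_Y$. The \emph{matching map} $h=\theta_q^Y\circ G_b^X$ is an increasing homeomorphism from $I_X$ onto $I_Y=(y_*,y^*)$, and $G_c^Y\circ h=G_c^X$ for both $c=a$ and $c=b$. Hence there are positive continuous functions $m_a,m_b$ on $I_X$ such that
\begin{equation}\label{eq:mult}
L_c^Y(h(x))=m_c(x)L_c^X(x),\qquad U_c^Y(h(x))=m_c(x)U_c^X(x),\qquad c\in\{a,b\}.
\end{equation}
By Fubini's theorem, with $B$ the Beta function,
\begin{equation}\label{eq:frac}
U_c(x)=\frac{1}{B(c-b,b+1)}\int_0^\infty r^{c-b-1}U_b(x+r)\,dr,\qquad b<c\le a.
\end{equation}

\begin{lemma}\label{lem:lip}
Let $x\in I_X$ and $\lambda>0$. If $h(y)-h(x)\le\lambda(y-x)$ for all $y\in[x,x^*)$, then
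\[
m_a(x)\le\lambda^{a-b}\sup_{y\in[x,x^*)}m_b(y).
\]
\end{lemma}

\begin{proof}
If $x+r<x^*$, then $U_b^Y(h(x)+\lambda r)\le U_b^Y(h(x+r))=m_b(x+r)U_b^X(x+r)$. If $x+r\ge x^*$, then $h(x)+\lambda r\ge y^*$ and the left side vanishes. Now apply \eqref{eq:frac} with $c=a$ to both variables.
\end{proof}

For $\delta>0$, we consider the condition
\begin{equation}\label{eq:barrier}
\frac1{h(t)}\le\frac1t+\delta\qquad\text{for all }t\in I_X\setminus\{0\}.
\end{equation}
We say that $(X,Y)$ has an \emph{interior contact} if \eqref{eq:barrier} holds, $0\in I_X$ and $h(0)=0$. It has an \emph{endpoint contact} if \eqref{eq:barrier} holds and $x^*=y^*=0$. In the latter case, we put $m_c(0)=m_c(0-)=\E|Y|^c/\E|X|^c$. In both cases, $\E Y_\pm^c=m_c(0)\E X_\pm^c$. For the exponent $a$ we also need the condition
\begin{equation}\label{eq:zero}
\zeta_a(X)\ne0,\qquad\zeta_a(Y)\neq0,\qquad\frac1{\zeta_a(Y)}=\frac1{\zeta_a(X)}+\delta.
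\end{equation}

\begin{lemma}[Contact inequalities]\label{lem:contact}
Either let $c=b$ and $\sigma=1$, or let $c=a$ and $\sigma=-1$ and assume \eqref{eq:zero}. Write $m=m_c(0)$.
\begin{enumerate}
\item[(a)] At an endpoint contact, $\sigma\big(\E[(1-\delta Y)^c]-m\big)\ge0$.
\item[(b)] At an interior contact, put
\begin{align*}
S_-&=\E[(1-\delta Y)^c;\,Y<0]-m\PP(X<0),\\
S_+&=m\E[(1+\delta X)^c;\,X>0]-\PP(Y>0),\\
S_0&=\PP(Y=0)-m\PP(X=0).
\end{align*}
Then the two inequalities
\begin{equation}\label{eq:contact}
\sigma(S_-+\eta S_0)\ge0,\qquad\sigma\big(S_+-(1-\eta)S_0\big)\ge0
\end{equation}
hold for both $\eta\in\{0,1\}$ if $c\ne1$, and for at least one $\eta\in\{0,1\}$ if $c=1$.
\end{enumerate}
\end{lemma}

The parameter $\eta$ only records on which side an atom at the origin is counted.

\begin{proof}
\emph{Step 1: inversion.} For $w\in\overline\HH$, put
\[
\Psi_X(w)=\E[(1+wX)^c],\qquad C_\pm^X(w)=\E[(1+wX)^c;\,\pm X>0],
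\]
and likewise for $Y$. Then $\Psi_X(0)=1$, and $\Psi_X(w)=z^{-c}\Phi_c^X(z)$ for $z=-1/w$. If $c>1$, condition \eqref{eq:zero} says that $\Psi_X(w)$ and $\Psi_Y(w-\delta)$ have the same zero in $\HH$.

For real $v$, put
\[
n_X(v)=\E[(1+vX)_-^c],\qquad r_X(v)=\frac{n_X(v)}{\E[(1+vX)_+^c]}\in[0,\infty].
\]
With $t=-1/v$, we have $r_X(v)=L_c^X(t)/U_c^X(t)$ for $v>0$ and $r_X(v)=U_c^X(t)/L_c^X(t)$ for $v<0$. So $r_X$ is nondecreasing in $|v|$ on each half-line. We claim that
\begin{equation}\label{eq:odds}
r_Y(v-\delta)\le r_X(v)\quad(v>\delta),\qquad r_Y(v-\delta)\ge r_X(v)\quad(v<0).
\end{equation}
If $t\in I_X$, then $r_X(v)=r_Y(-1/h(t))$ by \eqref{eq:mult}, and $-1/h(t)\ge v-\delta$ by \eqref{eq:barrier}, which gives the claim. If $t\notin I_X$, then $r_X(v)=0$, and only the case $v>\delta$, $t\le x_*$ needs an argument. There, $r_Y(v-\delta)\le r_Y(-1/t'-\delta)\le r_X(-1/t')$ for all $t'\in(x_*,0)$, and we let $t'\downarrow x_*$.

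\medskip\noindent\emph{Step 2: integer exponents.} Let $c\in\{1,2\}$. The polynomials
\[
P_-(v)=C_-^Y(v-\delta)-mC_-^X(v),\qquad P_+(v)=mC_+^X(v)-C_+^Y(v-\delta)
\]
have degree at most $c-1$. At an interior contact, $P_-(0)=S_-$, $P_+(\delta)=S_+$, and
\begin{equation}\label{eq:poly}
\Psi_Y(v-\delta)-m\Psi_X(v)=P_-(v)+S_0-P_+(v).
\end{equation}
Since $\PP(0<|X|\le1/|v|)\to0$, and the same holds for $Y$, we also have
\begin{equation}\label{eq:n}
n_Y(v-\delta)-m\,n_X(v)=\pm(-1)^cP_\mp(v)+o(1)\qquad\text{as }v\to\pm\infty.
\end{equation}

Let $c=2$. The real quadratics $\Psi_Y(v-\delta)$ and $m\Psi_X(v)$ have the same non-real zeros and the same leading coefficient, so they coincide. Taking $v=0$ gives (a) with equality. For (b), note that $n_X=\Psi_Xr_X/(1+r_X)$. Thus \eqref{eq:odds} and \eqref{eq:n} give $P_-(v)\le o(1)$ as $v\to\infty$ and $P_+(v)\le o(1)$ as $v\to-\infty$. By \eqref{eq:poly}, $P_+=P_-+S_0$, so the common slope of $P_\pm$ is zero. Therefore $S_-\le0$, $S_+\le0$ and $S_+=S_-+S_0$. This gives \eqref{eq:contact} for both values of $\eta$.

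Let $c=1$ and $\mu=\E X$. Then $\E Y=m\mu$, and
\[
\Psi_Y(v-\delta)-m\Psi_X(v)=1-m-m\delta\mu=:\Delta
\]
is constant. Since $G_1$ equals $1/2$ at the mean, $h(\mu)=m\mu$. Hence \eqref{eq:barrier} gives $\mu\Delta\le0$. If $\sigma=-1$, then \eqref{eq:zero} gives $\Delta=0$ and $\mu\ne0$. At an endpoint contact, $\mu<0$ and $\Delta=\E[1-\delta Y]-m$, which proves (a).

For (b), we have $\Delta=S_-+S_0-S_+$ and $r_X=n_X/(n_X+\Psi_X)$. Clearing denominators in \eqref{eq:odds} and using \eqref{eq:n}, we obtain
\begin{align}
(S_-+o(1))(1+\mu v)&\ge-\Delta\,n_X(v)&&\text{as }v\to\infty,\label{eq:left}\\
(S_++o(1))(1+\mu v)&\ge\Delta\,n_X(v)&&\text{as }v\to-\infty.\label{eq:right}
\end{align}
Suppose $\sigma=1$. If $\mu\ge0\ge\Delta$, then \eqref{eq:left} gives $S_-\ge0$, so $S_+-S_0=S_--\Delta\ge0$ and $\eta=0$ works. If $\mu\le0\le\Delta$, then \eqref{eq:right} gives $S_+\ge0$, so $S_-+S_0=S_++\Delta\ge0$ and $\eta=1$ works. Now suppose $\sigma=-1$. If $\mu<0$, then \eqref{eq:left} gives $S_+-S_0=S_-\le0$, and $\eta=0$ works. If $\mu>0$, then \eqref{eq:right} gives $S_-+S_0=S_+\le0$, and $\eta=1$ works.

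\medskip\noindent\emph{Step 3: factorization.} From now on $c$ is not an integer, so $\sigma$ is the sign of $\sin\pi c$. Terms in braces are to be omitted when $c<1$. The function $(1+z)^c-z^c-\{cz^{c-1}\}$ is bounded on the closed upper and lower half-planes and vanishes at infinity. By dominated convergence,
\begin{equation}\label{eq:expand}
C_\pm^X(w)=(\pm w)^c\,\E X_\pm^c+\big\{c(\pm w)^{c-1}\E X_\pm^{c-1}\big\}+o(1)\qquad\text{as }w\to\infty,
\end{equation}
where $\arg(-w)=\arg w-\pi$. The same holds for $Y$. Put
\[
R(w)=\frac{\Psi_Y(w-\delta)}{m\Psi_X(w)},\qquad k_0=\E X_+^c+e^{-i\pi c}\,\E X_-^c\ne0.
\]
By Lemma \ref{lem:zero} and Step 1, $R$ is holomorphic in $\HH$, and it is continuous and zero-free on $\overline\HH$. By \eqref{eq:expand}, it has a bounded logarithm satisfying
\begin{equation}\label{eq:logR}
\log R(w)=\Big\{\frac{\kappa}{w}\Big\}+\frac{\PP(Y=0)-m\PP(X=0)}{mk_0w^c}+o(|w|^{-c})
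\end{equation}
for some $\kappa\in\mathbb C$.

On the real line, $\Psi_X(v)=\E[(1+vX)_+^c]+e^{-i\pi c\operatorname{sgn}v}\,n_X(v)$. Hence
\[
\Arg\Psi_X(v)=-\sigma\operatorname{sgn}(v)\,\alpha(r_X(v)),\qquad\text{where }\alpha(r)=|\Arg(1+e^{i\pi c}r)|.
\]
The function $\alpha$ increases from $\alpha(0)=0$ to $\alpha(\infty)=\pi\min\{c,2-c\}<\pi$. Define
\begin{align*}
\omega_1(v)&=\alpha(r_X(v))1_{\{v>0\}}-\alpha(r_Y(v-\delta))1_{\{v>\delta\}},\\
\omega_2(v)&=\alpha(r_Y(v-\delta))1_{\{v<\delta\}}-\alpha(r_X(v))1_{\{v<0\}}.
\end{align*}
By \eqref{eq:odds}, both functions are nonnegative. They are supported in $[0,\infty)$ and $(-\infty,\delta]$, respectively. They are locally H\"older continuous, because $\Psi_X$ and $\Psi_Y$ are locally H\"older and nonzero on $\R$, and equal $1$ at the origin. Moreover,
\begin{equation}\label{eq:imlog}
\im\log R=\sigma(\omega_1+\omega_2)\quad\text{on }\R,
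\end{equation}
since both sides are continuous arguments of $R$ that vanish at $+\infty$. In particular, $\omega_j(v)=O(|v|^{-\min\{c,1\}})$, and we may define
\[
H_j(w)=\frac1\pi\int_\R\frac{\omega_j(v)}{v-w}\,dv,\qquad j=1,2.
\]
By the Plemelj--Privalov theorem \citep{Muskhelishvili1953}, such a Cauchy integral of a real, locally H\"older function extends continuously to $\overline\HH$, with $\im H_j=\omega_j$ on $\R$. The Poisson formula and the limit at $i\infty$ now give
\begin{equation}\label{eq:factor}
\log R=\sigma(H_1+H_2).
\end{equation}
Also, $H_1\ge0$ on $(-\infty,0]$ and $H_2\le0$ on $[\delta,\infty)$.

At an endpoint contact, $r_X$ and $r_Y$ vanish on the negative half-line, so $\omega_2=0$. Then $\sigma\log R(0)=H_1(0)\ge0$, which is (a).

\medskip\noindent\emph{Step 4: behavior at infinity.} It remains to treat an interior contact, where $\E X_\pm^c>0$. By \eqref{eq:imlog}, $\im\log R$ does not change sign on $\R$. Letting $w\to\pm\infty$ along $\R$ in \eqref{eq:logR}, we first see that $\kappa$ is real if $c>1$. Next, $\im(k_0v^c)$ is nonzero and has opposite signs for $v>0$ and $v<0$, which forces $S_0=0$. Consequently,
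\[
\log R(w)=\{\kappa/w\}+o(|w|^{-c}),\qquad\omega_j(v)=o(|v|^{-c}).
\]
Put $\kappa_j=0$ if $c<1$, and $\kappa_j=\pi^{-1}\int\omega_j$ if $c>1$. We claim that
\begin{equation}\label{eq:H}
H_j(w)=-\kappa_j/w+o(|w|^{-c}),\qquad j=1,2.
\end{equation}
For $H_1$ in the quadrant $\re w\le0$, we have $|v-w|\ge(v+|w|)/2$ on the support of $\omega_1$. This gives the claim directly if $c<1$. If $c>1$, apply the same bound in
\[
H_1(w)+\frac{\kappa_1}{w}=\frac1{\pi w}\int\frac{v\,\omega_1(v)}{v-w}\,dv.
\]
The same argument treats $H_2$ in the quadrant $\re w\ge0$. By \eqref{eq:factor}, each function has an expansion of this form in the other quadrant too, and the coefficients agree on the imaginary axis. This proves \eqref{eq:H}.

\medskip\noindent\emph{Step 5: the inequalities.} By \eqref{eq:factor}, we may define
\begin{equation}\label{eq:N}
N(w)=m\Psi_X(w)e^{\sigma H_1(w)}=\Psi_Y(w-\delta)e^{-\sigma H_2(w)}.
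\end{equation}
Put $F_1(w)=mC_+^X(w)$, $F_2(w)=C_-^Y(w-\delta)$, and
\[
D(w)=N(w)-F_1(w)-F_2(w)-\kappa_1\frac{F_1(w)-F_1(0)}{w}+\kappa_2\frac{F_2(w)-F_2(\delta)}{w-\delta}.
\]
The last two terms occur only for $c>1$, when $F_1$ and $F_2$ are $C^1$ on $\overline\HH$. Thus $D$ is holomorphic in $\HH$ and continuous on $\overline\HH$.

We first show that $D(w)\to D_\infty:=m\PP(X=0)=\PP(Y=0)$ at infinity. For $c<1$, this is immediate from \eqref{eq:expand} and \eqref{eq:H}. For $c>1$, insert these expansions into the two expressions in \eqref{eq:N}. The first gives $D(w)=\beta(-w)^{c-1}+D_\infty+o(1)$, and the second gives $D(w)=\beta'w^{c-1}+D_\infty+o(1)$, with $\beta$ and $\beta'$ real. Since $(-w)^{c-1}/w^{c-1}=e^{-i\pi(c-1)}$ is not real, $\beta=\beta'=0$.

Next we find the sign of $\im D$ on $\R$. The function $F_1$ is real on $[0,\infty)$, and $F_2$ is real on $(-\infty,\delta]$. On $[0,\delta]$ we have $\Arg\Psi_X=-\sigma\omega_1$, so $N$ and $D$ are real there. Outside this interval,
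\[
\im D(v)=
\begin{cases}
\big(e^{\sigma H_1(v)}-1+\kappa_1/|v|\big)\im F_1(v),&v<0,\\[2pt]
\big(e^{-\sigma H_2(v)}-1+\kappa_2/(v-\delta)\big)\im F_2(v),&v>\delta.
\end{cases}
\]
Both factors in parentheses are nonnegative. For $c<1$, this follows from the signs of $H_1$ and $H_2$. For $c>1$, it follows from $e^u\ge1+u$, together with $H_1(v)\le\kappa_1/|v|$ for $v<0$ and $H_2(v)\ge-\kappa_2/(v-\delta)$ for $v>\delta$. Furthermore, $\sigma\im F_1\ge0\ge\sigma\im F_2$ on $\R$. So $\sigma\im D$ is nonnegative on $(-\infty,0)$ and nonpositive on $(\delta,\infty)$.

Fix $u\in(0,\delta)$. By reflection, $D$ is holomorphic near $u$. The function $\sigma(D(w)-D(u))/(w-u)$ is therefore continuous on $\overline\HH$. It vanishes at infinity and has nonpositive imaginary part on $\R$, hence also in $\HH$ by the maximum principle. At $w=u+iy$, this says that $\sigma(\re D(u+iy)-D(u))\ge0$. Letting $y\to\infty$ and using continuity in $u$, we obtain $\sigma(D_\infty-D(u))\ge0$ on $[0,\delta]$.

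On this interval, $F_1$ increases and $F_2$ decreases. The last two terms of $D$ are therefore nonpositive, and they are absent when $\sigma=1$. For either sign it follows that
\begin{equation}\label{eq:final}
\sigma\big(D_\infty+F_1(u)+F_2(u)-N(u)\big)\ge0,\qquad 0\le u\le\delta.
\end{equation}
By \eqref{eq:N}, $\sigma(N(0)-m)\ge0$ and $\sigma(N(\delta)-1)\ge0$. Since
\[
S_-=D_\infty+F_1(0)+F_2(0)-m,\qquad S_+=D_\infty+F_1(\delta)+F_2(\delta)-1,
\]
taking $u=0$ and $u=\delta$ in \eqref{eq:final} gives $\sigma S_\pm\ge0$. As $S_0=0$, this proves (b).
\end{proof}

\section{Proofs of the main results}\label{appB}

\begin{proof}[Proof of Theorem \ref{th:main}]
Sufficiency is part of Proposition \ref{pro:curve}. Suppose $T_X=T_Y$. This equality is preserved by increasing affine changes of either variable, and by passing to $(Y,X)$ or $(-Y,-X)$.

\medskip\noindent\emph{Step 1: standardization.} If $a>1$, arrange that $\zeta_a(X)=\zeta_a(Y)=i$, and put $j=1$ and $\Theta(x)=\arctan x$. If $a=1$, arrange that $\E X=\E Y=0$ and $\E X_+=\E Y_+=1$, and put $j=0$ and $\Theta(x)=-1/x$. Define
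\[
\varphi(x)=\Theta(h(x))-\Theta(x).
\]
For $a>1$, this function extends continuously to the compact interval $[x_*,x^*]\subset[-\infty,\infty]$.

For $a=1$, the identity $L_1(x)-U_1(x)=x$ and \eqref{eq:mult} give $h(x)=m_1(x)x$, with $m_1(0)=1$. So $\varphi=(m_1-1)/h$. The one-sided derivatives of $U_1$ and $L_1$ at zero then yield
\begin{equation}\label{eq:phi0}
\varphi(0+)=\PP(X>0)-\PP(Y>0),\qquad\varphi(0-)=\PP(Y<0)-\PP(X<0).
\end{equation}
Thus $\varphi$ extends continuously to the disjoint union of $[x_*,0-]$ and $[0+,x^*]$.

In both cases, $\varphi$ attains its minimum at some $x_0$. Let $y_0$ be the limit of $h$ at $x_0$. We suppose that the minimum is negative and derive a contradiction. Passing to $(-Y,-X)$ preserves the standardization and the values of $\varphi$, and it exchanges the two ends of the support. We may therefore assume $x_0\ne x_*$.

\medskip\noindent\emph{Step 2: recentring.} Suppose $x_0$ is finite and, if $a=1$, different from $0\pm$. Then $y_0$ is finite and $\delta:=x_0-y_0>0$. For $x\ne x_0$, with $x\neq0$ if $a=1$, minimality gives
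\[
\Theta(h(x))-\Theta(y_0)\ge\Theta(x)-\Theta(x_0),
\]
and both sides are nonzero with the same sign. Apply the cotangent if $a>1$, and take reciprocals if $a=1$. This gives
\[
y_0+\frac{j+y_0^2}{h(x)-y_0}\le x_0+\frac{j+x_0^2}{x-x_0},
\]
which also holds, with equality, when $a=1$ and $x=0$. Now replace $X$ and $Y$ by $(X-x_0)/(j+x_0^2)$ and $(Y-y_0)/(j+y_0^2)$. The last inequality becomes \eqref{eq:barrier}. The new variables satisfy $1/\zeta_a(X)=-x_0-ij$ and $1/\zeta_a(Y)=-y_0-ij$, so \eqref{eq:zero} holds. The new pair has an interior contact if $x_0$ was an interior point, and an endpoint contact otherwise.

\medskip\noindent\emph{Step 3: an interior minimum.} We first show that \eqref{eq:contact} holds for $c=a$ and $c=b$ with a common $\eta$. After Step 2, this follows from Lemma \ref{lem:contact}, because at most one of $a,b$ equals $1$.

It remains to consider $a=1$ and $x_0=0\pm$. Here the standardized pair already has an interior contact, with $\delta=-\min\varphi$. For $c=1$, we have $m=1$ and $S_-+S_0=S_+$, and \eqref{eq:phi0} gives $S_\pm=\varphi(0\pm)+\delta$. So \eqref{eq:contact} holds with equality, for $\eta=1$ if $x_0=0+$ and for $\eta=0$ if $x_0=0-$. For $c=b<1$, it holds for both values of $\eta$ by Lemma \ref{lem:contact}.

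With this common $\eta$, put
\begin{align*}
A_-(c)&=\E[(1-\delta Y)^c;\,Y<0]+\eta\PP(Y=0),&\pi_-&=\PP(X<0)+\eta\PP(X=0),\\
A_+(c)&=\E[(1+\delta X)^c;\,X>0]+(1-\eta)\PP(X=0),&\pi_+&=\PP(Y>0)+(1-\eta)\PP(Y=0).
\end{align*}
Then \eqref{eq:contact} reads $A_-(b)\ge m_b(0)\pi_-$ and $m_b(0)A_+(b)\ge\pi_+$, with the reverse inequalities for $a$. Multiplying, we obtain
\[
A_-(b)A_+(b)\ \ge\ \pi_-\pi_+\ \ge\ A_-(a)A_+(a).
\]
However, $\delta>0$, $\PP(Y<0)>0$ and $\PP(X>0)>0$, so $A_-$ and $A_+$ are positive and strictly increasing. This contradicts $b<a$.

\medskip\noindent\emph{Step 4: a minimum at a finite endpoint.} After Step 2, Lemma \ref{lem:contact}(a) gives
\begin{equation}\label{eq:end}
m_b(0)\le\E[(1-\delta Y)^b]<\E[(1-\delta Y)^a]\le m_a(0).
\end{equation}
Fix $\lambda>1$. By \eqref{eq:barrier}, $h(t)\ge t/(1+\delta t)>\lambda t$ for $t<0$ close to zero. Since $h(t)-\lambda t\to0$ as $t\uparrow0$, this function attains its maximum over $[-1/n,0)$ at some $t_n$, for all large $n$. Lemma \ref{lem:lip} applies at $t_n$. Letting $n\to\infty$ gives $m_a(0)\le\lambda^{a-b}m_b(0)$, and letting $\lambda\downarrow1$ contradicts \eqref{eq:end}.

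\medskip\noindent\emph{Step 5: a minimum at $x^*=\infty$.} The minimum is negative, so $y^*<\infty$. For large $x$, minimality gives
\[
\Theta(y^*)-\Theta(h(x))\le\Theta(\infty)-\Theta(x)\le1/x.
\]
Since $\Theta'(y^*)>0$, there is a constant $K$ such that $h(x)-y^*+K/x$ is positive for large $x$. This function tends to zero, so it attains its maximum over $[n,\infty)$ at some $x_n$. For $y\ge x_n$, we then have
\[
h(y)-h(x_n)\le K(1/x_n-1/y)\le Kx_n^{-2}(y-x_n).
\]
By \eqref{eq:mult}, $m_c(x)\sim L_c^Y(y^*)x^{-c}$ as $x\to\infty$ for $c=a,b$, where $L_c^Y(y^*)>0$. But Lemma \ref{lem:lip} gives $m_a(x_n)=O(x_n^{-2(a-b)-b})=o(x_n^{-a})$, a contradiction.

\medskip\noindent\emph{Step 6: conclusion.} We have proved $\varphi\ge0$ for the standardized pair. Exchanging $X$ and $Y$ gives $\varphi\le0$. So $h$ is the identity, and $G_b^X=G_b^Y$ on $\R$.

If $b=1$, the two means have a common value $\mu$, and $L_1(x)-U_1(x)=x-\mu$ gives $U_1^X=U_1^Y$. If $b<1$, then $\Phi_b^Y/\Phi_b^X$ is holomorphic in $\HH$ and continuous on $\overline\HH$ by Lemma \ref{lem:zero}. It is real on $\R$ and tends to $1$ at infinity, so it is identically $1$. Taking imaginary parts of $\Phi_b^X=\Phi_b^Y$ on $\R$ gives $U_b^X=U_b^Y$, and \eqref{eq:frac} again gives $U_1^X=U_1^Y$. The right derivative of $-U_1$ is the survival function, so the standardized variables have the same law.
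\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:emp}]
The metric property follows from Theorem \ref{th:main}. By the strong law of large numbers, the empirical versions of $G_a$ and $G_b$ converge almost surely at all rational points. They are distribution functions with continuous limits, so the convergence is uniform. Since $G_b$ is strictly increasing on $I_X$, the empirical $L_q$-quantiles converge at every level. Hence $\widehat T_{X,n}\to T_X$ pointwise, and uniformly by the same monotonicity argument. The same holds for $Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:convex}]
We use the single-crossing argument of \citet{Karlin1963} on each side of the $L_q$-quantile. Fix $\tau$. Translate the variables so that $\theta_q^X(\tau)=\theta_q^Y(\tau)=0$, and rescale $Y$ so that $\E Y_\pm^b=\E X_\pm^b>0$. We keep the notation $g$ for the resulting convex map.

There are no points $x_1<x_2$ with $g(x_1)_+>(x_1)_+$ and $g(x_2)_+<(x_2)_+$. Otherwise, convexity would give $g(x)>x$ for $x\le x_1$, and monotonicity would give $g(x)>0$ for $x\ge x_1$. Then $Y_-\le X_-$, strictly on $\{X<0\}$, contrary to $\E Y_-^b=\E X_-^b$.

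Suppose $\PP(Y_+\ne X_+)>0$. Since $\E Y_+^b=\E X_+^b$, both strict inequalities occur. By the previous paragraph, $r=\sup\{x:g(x)_+<x_+\}$ lies in $(0,\infty)$. Moreover, $Y_+<X_+$ implies $X_+\le r$, and $Y_+>X_+$ implies $X_+\ge r$. The function $\psi(u)=u^a/a-r^{a-b}u^b/b$ strictly decreases on $[0,r]$ and strictly increases on $[r,\infty)$. So $\psi(Y_+)>\psi(X_+)$ whenever $Y_+\ne X_+$, and $\E Y_+^a>\E X_+^a$.

The pair $(-Y,-X)$ is related by the increasing convex map $u\mapsto-g^{-1}(-u)$. The same argument therefore gives $\E X_-^a>\E Y_-^a$, unless $X_-=Y_-$ almost surely. Hence $T_Y(\tau)=G_a^Y(0)\le G_a^X(0)=T_X(\tau)$, with equality only if the normalized variables are almost surely equal.
\end{proof}

\end{document}
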